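# COUNTING THE OPTIMAL PLANS OF DISCRETIZED SIMPLE CONTINUOUS LINEAR PROGRAMS WITH PARAMETRIC OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When its right-hand side is positive, the $N$-period discretization of the simple continuous linear programming problem (*SP*) is solved by one backward recurrence. We ask how many different plans can be uniquely optimal, in the worst case, when the objective depends affinely on $d$ parameters. For $d=1$ the answer is exactly $2N$. For fixed $d\ge2$ we give two answers. If the coefficients of the parameters are step functions with at most $m$ steps, where $m\ge d$ is fixed, the number has exact order $N^{d+r}$. Here $r$ is the position of $m$ in an explicit sequence, which consists of the powers of two for $d=2$ and of Fibonacci numbers for $d=3$. If the coefficients are unrestricted, the number is $\exp\big(\ln^2(N/\ln N)/(2\ln\rho_d)\big)$ up to a factor polynomial in $N$, where $\rho_d^{-\lfloor d/2\rfloor}+\rho_d^{-\lceil d/2\rceil}=1$. An algorithm constructs families that attain these orders.

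***Keywords:*** continuous linear programming problems, recurrence method, parametric programming

## 1. INTRODUCTION

Continuous linear programming began with Bellman's bottleneck problems [4], in which output is reinvested to enlarge capacity. Duality for such problems goes back to Tyndall [16], and a general account is given in [2]. Wen, Wu and Lur [18] studied the simple problem

$$(SP):\quad\text{maximize }\int_0^Tf(t)x(t)\,dt\quad\text{subject to }x(t)-\int_0^tx(s)\,ds\le g(t),\quad x\in L_\infty^+[0,T],$$

with $g>0$; see also [17]. They approximate it by

$$(P):\quad\text{maximize }h\sum_{i=1}^Nc_ix_i\quad\text{subject to }x_i-h\sum_{j<i}x_j\le b_i,\quad x_i\ge0\quad(1\le i\le N),$$

where $N=2^n$, $h=T/N$, and $c_i,b_i$ are the minima of $f,g$ on the $i$th subinterval. Their recurrence solves $(P)$ in a single pass. We allow every $N$ and every $h>0$.

One may read $x_i$ as the investment in period $i$ and $c_i$ as its return. Returns usually depend on a few uncertain prices, so let

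$$c_i(\lambda)=c_i^0+\langle v_i,\lambda\rangle,\qquad\lambda\in\mathbb R^d. \tag{1}$$

An *optimal plan* of this family is a vector that is the unique optimal solution of $(P)$ for some $\lambda$. The recurrence finds each plan quickly. How many plans can there be?

The family has *at most $m$ phases* if the periods can be divided into at most $m$ consecutive blocks on each of which $v_i$ is constant. This happens when $f=f_0+\sum_k\lambda_kf_k$ and $f_1,\dots,f_d$ are step functions on $m$ seasons that the mesh refines. No condition is imposed on $c^0$. Let $M_d(N,m)$ be the largest number of optimal plans of a family with at most $m$ phases, and put $M_d(N)=M_d(N,N)$.

We show that $M_1(N)=2N$. For $d\ge2$, write $d'=\lfloor d/2\rfloor$ and $d''=\lceil d/2\rceil$, and define

$$\mu_j=1\ \ (j\le0),\qquad\mu_j=\mu_{j-d'}+\mu_{j-d''}\ \ (j\ge1),\qquad m_r=d+\mu_1+\dots+\mu_r. \tag{2}$$

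Let $\rho=\rho_d>1$ solve $\rho^{-d'}+\rho^{-d''}=1$. For fixed $d\ge2$ and all $h>0$, $b_i>0$, we prove that

$$M_d(N,m)=\Theta(N^{d+r})\quad\text{for fixed }m\text{ with }m_r\le m<m_{r+1},$$

$$\ln M_d(N)=\frac{\ln^2(N/\ln N)}{2\ln\rho}+O(\ln N).$$

For instance, with three parameters the degree in $N$ rises by one whenever $m$ reaches a Fibonacci number $5,8,13,\dots$. Without reinvestment, that is, with the constraints $0\le x_i\le b_i$, there are never more than $\sum_{k\le d}\binom Nk$ plans [5].

The closest earlier work concerns parametric shortest paths. For a graph with $n$ nodes and one parameter, Gusfield [11] bounded the number of optimal paths by $n^{\log n+O(1)}$. Carstensen [6] gave the lower bound $n^{\Omega(\log n)}$, which was refined in [15] and extended to planar graphs in [9]. Upper bounds for several parameters are given in [7, 9]. When $b_i=1$, problem $(P)$ is a longest path problem on a grid with $O(N^2)$ nodes and arc lengths $hc_i(1+h)^k$, so quasi-polynomial upper bounds for it can be drawn from this literature. They do not give the degrees or constants above. The known lower bounds need just one parameter, and so cannot be realized by $(P)$, for which one parameter gives only $2N$ plans.

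The problem is also related to shadows of polytopes [12]. The feasible region of $(P)$ is a combinatorial cube, and some other cubes show all $2^N$ vertices in one planar shadow [10]. Polynomial bounds for polytopes with few edge directions appear in [19]. Finally, the recurrence can be viewed as an input-convex network [1, 3] of width one.

Several ideas are borrowed. Recursive splitting for upper bounds comes from [11]. Multiplying the count by a large factor while using only a few copies of a smaller instance comes from [6], and a similar multiplication is used for networks in [14]. The expression $\ln^2(N/\ln N)$ is familiar from partitions into powers [8, 13]. The new point is that, for $(P)$, the upper and lower bounds can be reduced to the same game on $d$ integers, which we solve exactly.

Section 2 reformulates the problem and settles $d=1$. Section 3 derives the upper bounds from a recurrence inequality. Section 4 gives the construction, the main theorem and some examples. Section 5 concludes.

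## 2. PRELIMINARY RESULTS

**Assumption 1.** $h>0$ and $b_i>0$ for all $i$.

This assumption is in force throughout. Put $y^+=\max\{y,0\}$, $y^-=(-y)^+$, $q=1+h$ and $H(y)=\max\{y,qy\}$. The recurrence of [18] computes the dual solution $\sigma_i^+$ from

$$\sigma_i=c_i+h\sum_{j>i}\sigma_j^+,\qquad i=N,\dots,1. \tag{3}$$

For $S\subseteq\{1,\dots,N\}$, define $x^S$ by $x_i^S=b_i+h\sum_{j<i}x_j^S$ for $i\in S$ and $x_i^S=0$ otherwise. The vector $x^S$ is feasible, and its support is $S$.

**Lemma 1.** Problem $(P)$ has a unique optimal solution if and only if no $\sigma_i$ is zero. That solution is then $x^S$ with $S=\{i:\sigma_i>0\}$.

**Proof.** Let $x$ be feasible, with slack $u_i$ in the $i$th constraint. Exchanging the order of summation and using (3), we obtain

$$\sum_ic_ix_i=\sum_ib_i\sigma_i^+-\sum_i\sigma_i^+u_i-\sum_i\sigma_i^-x_i. \tag{4}$$

The last two sums are nonnegative and vanish at $x^S$. Hence $x$ is optimal exactly when $u_i=0$ for $\sigma_i>0$ and $x_i=0$ for $\sigma_i<0$. If no $\sigma_i$ is zero, these conditions force $x=x^S$. If $\sigma_i=0$, then $x^{S\cup\{i\}}$ is a second optimal solution. ∎

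A *chain* of length $n$ is a sequence $A=(\ell_1,\dots,\ell_n)$ of affine functions on $\mathbb R^d$. Its *values* are

$$y_1=\ell_1(\lambda),\qquad y_j=H(y_{j-1})+\ell_j(\lambda)\quad(2\le j\le n).$$

Each value is convex in $\lambda$, because $H$ is convex and increasing. We call $y_1,\dots,y_{n-1}$ the *internal values* and write $A(\lambda)=y_n$. A *pattern* of $A$ is the vector of signs of $y_1,\dots,y_n$ at a point where none of them vanishes.

Some positions of a chain are *marked*, and the terms at unmarked positions must be constant. The number of marked positions is the *weight* of the chain. A *subchain* is a block of consecutive terms, regarded as a chain in its own right.

**Lemma 2.** For $1\le m\le N$, $M_d(N,m)$ is the largest number of patterns of a chain of length $N$ and weight $m$ whose first position is marked. It is nondecreasing in $N$ and $m$.

**Proof.** By (3), $\sigma_i=H(\sigma_{i+1})+c_i-c_{i+1}$. Thus $\sigma_N,\dots,\sigma_1$ are the values of the chain $(c_N,\,c_{N-1}-c_N,\dots,c_1-c_2)$, and every chain arises in this way. The family has at most $m$ phases exactly when at most $m-1$ of the differences are nonconstant. Lemma 1 gives the first assertion.

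Monotonicity in $m$ is clear. For monotonicity in $N$, choose one point for each pattern and append a constant term for which the new value is nonzero at all these points. ∎

**Remark 1.** From now on we use only $q>1$. The results therefore hold also for (*SP*) itself, when $g$ is continuous and positive and $f=c_i(\lambda)$ on the $i$th of $N$ intervals of length $h=T/N$. Solutions that agree almost everywhere are identified.

Indeed, let $W(t)=\int_t^T(f+W)^+ds$ and $\sigma=f+W$. Inside each interval $\sigma'=-\sigma^+$. So $\sigma$ keeps its sign there, and crossing the interval backward applies $H$ with $q=e^h$. The limits of $\sigma$ at the right endpoints are thus the values of the chain in Lemma 2. By Fubini's theorem (4) holds with integrals, and the proof of Lemma 1 applies.

**Theorem 1.** Under Assumption 1, $M_1(N)=2N$.

**Proof.** As $\lambda$ increases, $y_1$ changes sign at most once, and every other value changes sign at most twice by convexity. So there are at most $1+1+2(N-1)=2N$ patterns.

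Conversely, take $\ell_1=\lambda$, $\ell_2=-\frac{q+1}2\lambda-1$, and $\ell_j=-1$ for $j\ge3$. Then $y_2=\frac{q-1}2|\lambda|-1$. Each later $y_j$ is a strictly increasing function of $|\lambda|$ that vanishes where $y_{j-1}=1/q$. The positive zeros of $y_2,\dots,y_N$ are therefore distinct, and each half-line carries $N$ patterns. ∎

For $d\ge2$ we need two more notions. Given a sign vector $\tau$, replace $H(y_j)$ by $qy_j$ if $\tau_j=+$ and by $y_j$ if $\tau_j=-$. The values become affine functions, called the *$\tau$-forms*. The values have the signs $\tau$ at a point if and only if their $\tau$-forms do. On the closure of the set of such points, the values and the $\tau$-forms agree. A $\tau$-form of the last value is called a *form of the chain*. It is a combination of all the terms with positive coefficients.

A *simple zero* of $d$ chains $A_1,\dots,A_d$ is a point $p$ at which all $A_k$ vanish, no internal value vanishes, and the gradients $\nabla A_k(p)$ are linearly independent. The internal signs at a simple zero determine $d$ independent affine equations for it. Hence different simple zeros have different internal signs.

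## 3. A RECURRENCE FOR THE NUMBER OF PLANS

Throughout this section $d\ge2$ and $d\le m\le N$. Call a chain *generic* if it has the following properties.

**(G1)** Every form of a subchain of weight zero is a nonzero constant.

**(G2)** Take one form of each of several disjoint subchains of positive weight. If there are at most $d$ of them, their gradients are linearly independent. If there are more, they have no common zero.

For a fixed choice of subchains and signs in (G2), the forms can be prescribed arbitrarily by varying one marked term in each subchain. So the chains that violate (G1) or (G2) lie in finitely many proper algebraic subsets of the space of chains with the given marking. Small perturbations destroy no pattern. It is therefore enough to count the patterns of a generic chain $A$ of length $N$ and weight $m$, which we now fix.

A *system* is an ordered $d$-tuple $\mathbf B=(B_1,\dots,B_d)$ of disjoint subchains of $A$, each of positive weight. It is *initial* if $B_1,\dots,B_d$ follow one another without gaps, starting at the first position of $A$. Let $z(\mathbf B)$ be the number of common zeros of its members.

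We shall repeatedly use the following consequence of $H(0)=0$:

$(*)$ If a chain and one of its internal values both vanish at $p$, then cutting the chain after that position gives two subchains that vanish at $p$.

By (G1) and (G2), a subchain that vanishes somewhere has positive weight, and $d+1$ disjoint subchains have no common zero. Together with $(*)$ and (G2), this shows that every common zero of a system is simple.

**Lemma 3.** The number of patterns of $A$ is at most $2^d\sum z(\mathbf B)$, where the sum is over the initial systems.

**Proof.** The points with a given pattern $\tau$ form an open polyhedron defined by the $\tau$-forms of $y_1,\dots,y_N$. Choose marked positions $j_1<\dots<j_d$. The $\tau$-forms of $y_{j_1},\dots,y_{j_d}$ are an invertible triangular transformation of forms of $d$ disjoint subchains of positive weight. By (G2), their gradients span $\mathbb R^d$.

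The closure of the polyhedron therefore has a vertex $p$, at which at least $d$ values vanish. By $(*)$ and genericity, exactly $d$ values vanish, and $p$ is a common zero of the initial system that they delimit. The point $p$ determines all but $d$ entries of $\tau$. ∎

Let $B_k$ be the first member of largest weight in a system $\mathbf B$. Call $\mathbf B$ *terminal* if all the other members have weight one. A *child* of $\mathbf B$ is obtained as follows: discard $B_k$, cut some other member $B_l$ into two parts of positive weight, and put the first part in place $k$ and the second in place $l$.

**Lemma 4.** If $\mathbf B$ is terminal, then $z(\mathbf B)\le2$. Otherwise

$$z(\mathbf B)\le4\sum_{\mathbf C\text{ a child of }\mathbf B}z(\mathbf C). \tag{5}$$

**Proof.** Suppose that all $B_l$ with $l\ne k$ vanish on an open interval of a line. A simple zero of $\mathbf B$ in this interval is an isolated zero of the restriction of $B_k$ to the line. Since $B_k$ is convex, the interval contains at most two common zeros of $\mathbf B$.

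A subchain of weight one is a strictly increasing function of its marked term, with range $\mathbb R$. If $\mathbf B$ is terminal, the common zeros of the $B_l$ with $l\ne k$ thus form a line, by (G2). Hence $z(\mathbf B)\le2$.

Now suppose that $\mathbf B$ is not terminal. For a sign vector $\tau$ of the internal values of the $B_l$ with $l\ne k$, let $\Gamma_\tau$ be the set where these subchains vanish and have internal signs $\tau$. By (G2), $\Gamma_\tau$ is empty or is an open interval of a line. These intervals contain all common zeros of $\mathbf B$, at most two in each. It remains to count the intervals.

We claim that no $\Gamma_\tau$ is a whole line. Otherwise each internal value would be affine and nonzero along this line, and hence constant. Take $l\ne k$ such that $B_l$ has weight at least two, and cut $B_l$ after its first marked position. The corresponding form of the first part is an internal value, so it is constant along the line. The form of $B_l$ is a multiple of this form plus a form of the second part, so the latter is constant too. Together with the forms of the other $d-2$ subchains, we obtain $d$ forms whose gradients are orthogonal to the line. This contradicts (G2).

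Thus each nonempty $\Gamma_\tau$ has an endpoint $p$. At $p$ all $B_l$ with $l\ne k$ vanish, and so does one of their internal values. By $(*)$ and (G1), $p$ is a common zero of a child $\mathbf C$. This zero is simple, so the pair $(\mathbf C,p)$ determines all but one entry of $\tau$. There are therefore at most $2\sum_{\mathbf C}z(\mathbf C)$ nonempty intervals, which proves (5). ∎

The iteration of (5) is governed by the following game. Start with $d$ numbers equal to $1$. In one *move*, choose two of the numbers and replace each of them by their sum.

**Lemma 5.** Let $s_1,\dots,s_r$ be the sums formed in any $r$ moves. Then

$$d+\sum_{j=1}^rs_j\ge m_r,\qquad\prod_{j=1}^rs_j\ge\rho^{r(r+1)/2}.$$

**Proof.** Relabel the sums so that $s_1\le\dots\le s_r$. Put $S_k=s_1+\dots+s_k$ and $U_k=\mu_1+\dots+\mu_k$, with $S_0=U_0=0$.

As in the analysis of Huffman merging, regard each number as a token. A move uses up two tokens and issues two new ones. In increasing order, the tokens ever present are $d$ ones followed by $s_1,s_1,s_2,s_2,\dots$. The moves with sums $s_1,\dots,s_k$ use up $2k$ different tokens, so $S_k$ is at least the sum of the $2k$ smallest tokens. This gives

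$$S_k\ge2k\quad(2k\le d),\qquad S_k\ge d+S_{k-d'}+S_{k-d''}\quad(2k>d).$$

Summing (2) shows that $U_k$ satisfies the same relations with equality. By induction $S_k\ge U_k$ for all $k\le r$, and the first assertion follows.

For the second, use $\ln x\ge1-1/x$ and summation by parts, with $1/s_{r+1}=0$:

$$\sum_{j=1}^r\ln\frac{s_j}{\mu_j}\ge\sum_{j=1}^r\frac{s_j-\mu_j}{s_j}=\sum_{k=1}^r(S_k-U_k)\Big(\frac1{s_k}-\frac1{s_{k+1}}\Big)\ge0.$$

Finally, $\mu_j\ge\rho^j$ holds for $j\le0$, and hence for all $j$ by (2). ∎

**Theorem 2.** Let Assumption 1 hold and let $d\ge2$.

(a) If $m_r\le m<m_{r+1}$ and $m\le N$, then $M_d(N,m)\le2^{d+2r+2}N^{d+r}$.

(b) $\ln M_d(N)\le\dfrac{\ln^2(N/\ln N)}{2\ln\rho}+O(\ln N)$, with a constant depending only on $d$.

**Proof.** A *history* of length $e$ is a sequence of systems $\mathbf B^{0},\dots,\mathbf B^{e}$ in which the first is initial, the last is terminal, and each system after the first is a child of its predecessor. Let $G_e$ be the number of such histories. Total weight decreases on passing to a child, so the iteration of (5) terminates. By Lemmas 3 and 4,

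$$\#\{\text{patterns of }A\}\le2^{d+1}\sum_e4^eG_e. \tag{6}$$

Fix a history, and let $\nu^j$ be the vector of weights of $\mathbf B^j$. In step $j$, let $k_j$ be the place of the discarded member and $l_j$ the place of the member that is cut. If the two parts have weights $a$ and $a'$, then

$$\nu^{j-1}_{l_j}=a+a',\qquad\nu^{j-1}_{k_j}=a+a'+\delta_j \tag{7}$$

for an integer $\delta_j\ge0$, because the discarded member is heaviest.

Now play the game from $\omega^0=(1,\dots,1)$, making the $j$th move in places $k_j,l_j$. Let $\omega^j$ be the resulting vector and $s_j$ the sum formed, and put $\alpha_j=\omega^{j-1}_{k_j}$. By (7),

$$\langle\omega^{j-1},\nu^{j-1}\rangle=\langle\omega^j,\nu^j\rangle+\alpha_j\delta_j.$$

We have $\langle\omega^0,\nu^0\rangle\le m$. The entries of $\nu^e$ are at least $1$, and those of $\omega^e$ add up to $d+\sum_js_j$. Summing over $j$ therefore gives

$$d+\sum_{j=1}^es_j+\sum_{j=1}^e\alpha_j\delta_j\le m. \tag{8}$$

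In particular $m_e\le m$, by Lemma 5.

(a) We have just shown that $e\le r$. There are at most $N^d$ initial systems, and each step is determined by the position of its cut. Hence $G_e\le N^{d+e}$, and (6) gives the bound.

(b) Take $m=N$, so that weight equals length. Then $\rho^e\le m_e\le N$, and so $e\le\log_\rho N$.

A history is determined by the vector $\nu^e$, the pairs $(k_j,l_j)$ and the numbers $\delta_j$. Indeed, (7) recovers all the lengths, and these determine the initial system and every cut. Since $\mathbf B^e$ is terminal, there are at most $dN$ choices of $\nu^e$. There are at most $d^{2e}$ choices of the pairs.

Fix a sequence of pairs that occurs in some history. It determines all $s_j$ and $\alpha_j$. As $\alpha_j\le s_j$, inequality (8) gives $\sum_j\alpha_j(\delta_j+1)\le N$. The disjoint unit cubes $\prod_j[\delta_j,\delta_j+1)$ thus lie in the simplex $\{\xi\ge0:\sum_j\alpha_j\xi_j\le N\}$. Comparing volumes, the number of choices of $(\delta_j)$ is at most $N^e/(e!\prod_j\alpha_j)$.

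The $j$th move multiplies the product of the entries of $\omega$ by $s_j^2/(\alpha_j(s_j-\alpha_j))\ge s_j/\alpha_j$. By (8), the final product is at most $N^d$. Lemma 5 now yields

$$\prod_j\alpha_j\ge N^{-d}\prod_js_j\ge N^{-d}\rho^{e^2/2}.$$

Put $L=\ln N$. Since $L^e/e!\le\exp L=N$, we obtain

$$G_e\le d^{2e+1}N^{d+2}\,(N/L)^e\rho^{-e^2/2}\le d^{2e+1}N^{d+2}\exp\frac{\ln^2(N/L)}{2\ln\rho},$$

where the last step maximizes a quadratic in $e$. Substituting in (6) and using $e\le\log_\rho N$ proves (b). ∎

## 4. THE CONSTRUCTION ALGORITHM

In this section we reverse the step of Lemma 4. Two chains are replaced by two copies of their concatenation, joined in slightly different ways, so that each simple zero splits into many.

A *link* of order $K\ge1$ is a sequence of constants $(\theta_0,\dots,\theta_K)$. For an input $y\in\mathbb R$, put

$$w_1=y+\theta_0,\qquad w_{j+1}=H(w_j)+\theta_j\quad(1\le j\le K),\qquad\varphi(y)=w_{K+1}.$$

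We denote the link by its function $\varphi$. Write $\Delta_j=q^j-q^{j-1}$.

Given $\beta_1<\dots<\beta_K$ and $\gamma\in\mathbb R$, choose $\theta_0,\dots,\theta_{K-1}$ in turn so that $w_j$ vanishes at $y=\beta_j$. Each $w_j$ is strictly increasing, so it has the sign of $y-\beta_j$. A suitable $\theta_K$ then gives

$$\varphi(y)=\gamma+y+\sum_{j=1}^K\Delta_j(y-\beta_j)^+. \tag{9}$$

Multiplying all the constants by $\varepsilon>0$ gives the link $\varphi_\varepsilon(y)=\varepsilon\varphi(y/\varepsilon)$.

For chains $A=(\ell_1,\dots,\ell_n)$ and $B=(\ell'_1,\dots,\ell'_{n'})$, define

$$A*_\varphi B=(\ell_1,\dots,\ell_{n-1},\ \ell_n+\theta_0,\ \theta_1,\dots,\theta_{K-1},\ \ell_1'+\theta_K,\ \ell'_2,\dots,\ell'_{n'}).$$

This chain has length $n+n'+K-1$. We keep the marks of $A$ and $B$, so the weights add. Its values are, in order:

- the internal values of $A$;
- $w_1,\dots,w_K$ at the input $A(\lambda)$;
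- the values of $B$ with $\varphi(A(\lambda))$ added to its first term.

Suppose that no internal value of $B$ vanishes at $p$. For $\lambda$ near $p$ and small $\zeta$, adding $\zeta$ to the first term of $B$ preserves the internal signs at $p$. The last value then becomes

$$B(\lambda)+\kappa\zeta, \tag{10}$$

where $\kappa$ is a power of $q$ depending only on these signs.

**Lemma 6.** Suppose that $A_1,\dots,A_d$ have at least $Z$ simple zeros, where $d\ge2$. For every $K\ge1$ there are links $\varphi,\psi$ of order $K$ such that

$$A_1*_\varphi A_2,\quad A_1*_\psi A_2,\quad A_3,\ \dots,\ A_d$$

have at least $KZ$ simple zeros.

**Proof.** Choose $0<\eta<(q-1)/2$ and put $\beta_j'=j+(-1)^{j-1}\eta/\Delta_j$, so that $|\beta'_j-j|<1/2$. By (9) there are links

$$\varphi(y)=y+\sum_{j=1}^K\Delta_j(y-j)^+,\qquad\psi(y)=\frac\eta2+y+\sum_{j=1}^K\Delta_j(y-\beta_j')^+.$$

The difference $\varphi-\psi$ starts at $-\eta/2$. It changes linearly by $(-1)^{j-1}\eta$ across the interval with endpoints $j$ and $\beta'_j$, and is constant outside these intervals. Hence it vanishes, with nonzero slope, at the $K$ midpoints $\xi_j=(j+\beta_j')/2$. None of these is a breakpoint of either link.

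We use the links $\varphi_\varepsilon$ and $\psi_\varepsilon$. Let $p$ be a simple zero, and let $\kappa$ be the constant in (10) for $A_2$ at $p$. Near $p$, the map $(A_1,\dots,A_d)$ is affine and invertible. For small $\varepsilon$ we can therefore define points $p_1,\dots,p_K$ near $p$ by

$$A_1(p_j)=\varepsilon\xi_j,\qquad A_2(p_j)=-\kappa\varepsilon\varphi(\xi_j),\qquad A_k(p_j)=0\quad(k\ge3).$$

These points are distinct and tend to $p$ as $\varepsilon\to0$.

For small $\varepsilon$, formula (10) shows that near $p_j$ the two new chains equal $A_2+\kappa\varphi_\varepsilon(A_1)$ and $A_2+\kappa\psi_\varepsilon(A_1)$. Both vanish at $p_j$. The internal values inherited from $A_1,\dots,A_d$ keep their signs at $p$. The values inside the links are nonzero because $\xi_j$ is not a breakpoint. The gradients of the new chains are

$$\nabla A_2+\kappa\varphi'(\xi_j)\nabla A_1\qquad\text{and}\qquad\nabla A_2+\kappa\psi'(\xi_j)\nabla A_1.$$

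Since $\varphi'(\xi_j)\ne\psi'(\xi_j)$, these are independent together with $\nabla A_3,\dots,\nabla A_d$. Thus $p_j$ is a simple zero.

There are finitely many points $p$, so one small $\varepsilon$ serves for all of them and keeps the new points distinct. ∎

**Lemma 7.** Suppose that $A_1,\dots,A_d$ have total length $n$ and at least $Z$ simple zeros. For every $K\ge1$ they can be joined into one chain of length $n+d(K-1)$, with the same total weight and at least $(K+1)^dZ$ patterns.

**Proof.** Let $\varphi$ be a link with breakpoints $1,\dots,K$. Form

$$A_1*_{\varphi_\varepsilon}A_2*_{\varphi_\varepsilon}\cdots*_{\varphi_\varepsilon}A_d*_{\varphi_\varepsilon}(0)$$

and delete the last term. The result has the stated length and weight.

Let $p$ be a simple zero, with constants $\kappa_k$ from (10), and choose $\xi_1,\dots,\xi_d\in\{\frac12,\frac32,\dots,K+\frac12\}$. For small $\varepsilon$ there is a point $\lambda$, tending to $p$ as $\varepsilon\to0$, such that

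$$A_1(\lambda)=\varepsilon\xi_1,\qquad A_k(\lambda)+\kappa_k\varepsilon\varphi(\xi_{k-1})=\varepsilon\xi_k\quad(2\le k\le d).$$

By (10) and induction on $k$, the $k$th link receives the input $\varepsilon\xi_k$, and the internal signs of $A_k$ are those at $p$. No value vanishes at $\lambda$. The signs inside the links determine $\xi_1,\dots,\xi_d$, and the other signs determine $p$. All the patterns so obtained are therefore different. ∎

These lemmas lead to the following procedure.

**Algorithm:**

Let $d\ge2$, $r\ge0$ and positive integers $K_1,\dots,K_r,K$ be given.

**Step 1.** Form a queue of the one-term chains $(\lambda_1),\dots,(\lambda_d)$, each with its position marked.

**Step 2.** For $j=1,\dots,r$, remove the first two chains from the queue. Apply Lemma 6 to them with links of order $K_j$, and put the two new chains at the end of the queue.

**Step 3.** Join the $d$ chains in the queue by Lemma 7, with links of order $K$. Convert the resulting chain into a family (1) by Lemma 2.

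The chains in Step 1 have the origin as a simple zero. The output therefore has at least

$$(K+1)^dK_1K_2\cdots K_r \tag{11}$$

optimal plans.

The two chains removed in round $j$ were made in rounds $j-d''$ and $j-d'$, where a nonpositive index denotes a chain from Step 1. So the chains made in round $j$ have weight $\mu_j$, and their length $a_j$ satisfies

$$a_j=1\ \ (j\le0),\qquad a_j=a_{j-d'}+a_{j-d''}+K_j-1\ \ (j\ge1). \tag{12}$$

Round $j$ raises the total weight by $\mu_j$. Hence the output has weight $m_r$, and its first position is marked.

**Theorem 3.** Let Assumption 1 hold and let $d\ge2$.

(a) If $m_r\le m<m_{r+1}$ and $m\le N$, then

$$\lfloor N/m\rfloor^{d+r}\le M_d(N,m)\le2^{d+2r+2}N^{d+r}.$$

(b) As $N\to\infty$,

$$\ln M_d(N)=\frac{\ln^2(N/\ln N)}{2\ln\rho_d}+O(\ln N).$$

The implied constant depends only on $d$. In particular, it is uniform in $h$ and $b$.

**Proof.** The upper bounds are Theorem 2.

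(a) Run the algorithm with $K_1=\dots=K_r=K=\lfloor N/m\rfloor$. By induction, a chain of weight $w$ in the queue has length $(w-1)K+1$. The output thus has length $m_rK\le N$ and weight $m_r\le m$. Now apply (11) and the monotonicity in Lemma 2.

(b) For large $N$, take

$$r=\Big\lfloor\log_\rho\frac N{d(\rho^d+1)}\Big\rfloor,\qquad K_j=\lceil\rho^j/r\rceil,\qquad K=1.$$

We claim that $a_j\le(\rho^d+j^+/r)\rho^j$ for $-d\le j\le r$. This is clear for $j\le0$. For $j\ge1$, induction and (12) give

$$a_j\le\Big(\rho^d+\frac{j-1}r\Big)(\rho^{j-d'}+\rho^{j-d''})+\frac{\rho^j}r=\Big(\rho^d+\frac jr\Big)\rho^j.$$

The output therefore has length at most $d(\rho^d+1)\rho^r\le N$. By (11) and Lemma 2,

$$\ln M_d(N)\ge\frac{r(r+1)}2\ln\rho-r\ln r.$$

Since $r=\ln N/\ln\rho+O(1)$, the right side equals

$$\frac{\ln^2N-2\ln N\ln\ln N}{2\ln\rho}+O(\ln N),$$

and this agrees with the expression in (b) to within $O(\ln N)$. ∎

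**Remark 2.** In the construction for (a), the marked positions are $1,K+1,2K+1,\dots$. Their gradients are unit vectors, in an order that does not depend on $K$. So for $N=m_rK$ the lower bound is attained by *fixed* step functions $f_1,\dots,f_d$ on $m_r$ equal seasons. Only $c^0$ changes as the mesh is refined.

**Remark 3.** The lower bound in (b) also occurs for continuous objectives discretized by minima, as in [18]. Let $f_\lambda$ interpolate linearly between the value $c_i(\lambda)$ at the $i$th midpoint and a large constant at the grid points. Then $f_\lambda$ is affine in $\lambda$. At the finitely many points $\lambda$ that exhibit the plans, its minimum on the $i$th subinterval is $c_i(\lambda)$.

**Remark 4.** Suppose that $(P)$ has $d+1$ objectives. The largest number of solutions that uniquely maximize some positive weighted sum of them is $M_d(N)$. For the upper bound, normalize the weights to have sum one. For the lower bound, enclose the points that exhibit the plans in the interior of a simplex, and take the objectives at its vertices. Thus two criteria give at most $2N$ such solutions, while three can give $N^{(1/2+o(1))\log_2N}$.

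Table 1 lists the constants. For even $d$ we have $\rho_d=2^{2/d}$, so that $M_d(N)=N^{(d/4+o(1))\log_2N}$. For odd $d$, the inequality of arithmetic and geometric means gives $\rho_d>2^{2/d}$, and the coefficient is strictly less than $d/4$.

Table 1. Thresholds and growth constants

| $d$ | $m_0,m_1,m_2,\dots$ | $\rho_d$ | $\lim\log_2M_d(N)/(\log_2N)^2$ |
|---|---|---|---|
| 2 | 2, 4, 8, 16, 32, 64, … | $2$ | $1/2$ |
| 3 | 3, 5, 8, 13, 21, 34, … | $(1+\sqrt5)/2$ | $0.720\ldots$ |
| 4 | 4, 6, 8, 12, 16, 24, … | $\sqrt2$ | $1$ |
| 5 | 5, 7, 9, 12, 16, 21, … | $1.3247\ldots$ | $1.232\ldots$ |
| 6 | 6, 8, 10, 12, 16, 20, … | $2^{1/3}$ | $3/2$ |

We close the section with two examples.

**Example 1.** Let $d=2$ and $q=2$. Join $(\lambda_1)$ to $(\lambda_2)$ by the links $(0,-16,16)$ and $(-4,-4,10)$. This gives the chains

$$(\lambda_1,\ -16,\ \lambda_2+16)\qquad\text{and}\qquad(\lambda_1-4,\ -4,\ \lambda_2+10).$$

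At $\lambda=(2,-4)$ their values are $(2,-12,0)$ and $(-2,-6,0)$. At $\lambda=(7,-14)$ they are $(7,-2,0)$ and $(3,2,0)$. Both points are simple zeros, so one simple zero has become two.

**Example 2.** Let $d=2$ and $N=2^{20}$, the finest mesh used in [18]. Without reinvestment there are fewer than $2^{40}$ plans. With reinvestment, Theorem 3(a) gives a family with at least $2^{54}$ plans and only four phases.

With no limit on the phases, take $r=15$, $K_j=2^j$ and $K=1$. Then (12) gives $a_j=j2^j+1$, so the output has length $983042<N$. By (11) it has more than $2^{120}$ optimal plans.

## 5. CONCLUSION

A single instance of $(P)$ with positive right-hand side is solved in one pass, and a one-parameter family has at most $2N$ optimal plans. With two or more parameters, the worst case is governed by the game that replaces two numbers by two copies of their sum. The game bounds the recurrence for the number of plans, and the strategy of always using the two oldest numbers gives a matching construction.

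For fixed $d\ge2$, this yields the exact degree of growth when the number of phases is fixed. It also yields the count up to a polynomial factor when the phases are unrestricted. The leading constant in the first case and the polynomial factor in the second remain undetermined.
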